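\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dual divergence tests, minimax power and robustness in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax power for testing the equality of two distributions in an arbitrary exponential family of dimension $d$, from two samples of size $n$. No moment or compactness condition is imposed, and the dominating measure may be unknown. The detectable total variation distance has exact order $d^{1/4}n^{-1/2}+d/n$. As $d$ grows, the power predicted by the chi-square approximation is attained uniformly over all families if $n/d^{3/2}\to\infty$, and it is optimal. If $n/d^{3/2}\to0$, the minimax power at the same distance falls to the level. When $n\gg d^{3/2}\log^4n$, full power survives $o(\sqrt n/\log n)$ gross errors, while many more than $\sqrt n$ errors destroy it. The tests are built from dual estimates of a divergence.
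\end{abstract}

\section{Introduction}

\subsection{Context and scope of this paper}

The dual representation of a $\varphi$-divergence \cite{BK2006,LV2006} writes it as a supremum of expectations, which can be estimated without grouping or smoothing. Broniatowski \cite{B} gives its parametric form, and compares the resulting estimator of the parameter with the MLE in exponential families. The resulting estimator of the divergence serves as a test statistic; see \cite{BK2009} for one sample and \cite{KL,KSS} for two. The theory of these tests is asymptotic, for a fixed regular model. Divergence methods aim at robustness with no loss of efficiency, and we ask how much of this follows from the exponential structure alone.

We answer this question for the test of $P=Q$ from two samples of size $n$, when $\log dP/dQ$ lies in a known space of dimension $d$. For large $d$ the chi-square approximation suggests that, at level $\alpha$ and total variation distance $\eps$, one can obtain the power
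\begin{equation}
\Phi\bigl(\sqrt2\,n\eps^2/\sqrt d-z_\alpha\bigr),\label{power}
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. We prove three results, stated in Section 4.
\begin{itemize}
\item Formula (\ref{power}) gives the limit of the minimax power over all exponential families when $n/d^{3/2}\to\infty$. When $n/d^{3/2}\to0$ that limit is $\alpha$.
\item For all $n$ and $d$, the minimax separation has order $d^{1/4}n^{-1/2}+d/n$, with no logarithmic factor. Both results extend to a scale of divergences running from total variation to Hellinger.
\item If a fraction $\eta$ of each sample is arbitrary, the separation increases by $\eta+\eta^{1/2}(d/n)^{1/4}$, up to logarithms. The full power (\ref{power}) can be kept until the number of gross errors reaches $\sqrt n$, again up to a logarithm.
\end{itemize}

The condition $d^{3/2}/n\to0$ appears in Portnoy \cite{P}, where it gives the null distribution of the likelihood ratio under moment assumptions. Here it turns out to be a threshold for all tests, and no moment assumption is needed. To our knowledge the best separation available for all exponential families was $\sqrt{d/n}$, obtained by comparing the samples on a Vapnik--Chervonenkis class \cite{DL}. Optimal rates are known for multinomials \cite{Pa,CDVV}, also under perturbation \cite{CJKL}, and for contaminated normal means \cite{CHLLN}. For sharp constants in normal and multinomial models see \cite{IS,Ki}. The bounds of \cite{DDK} for general Ising models depend on the size of the interactions. For logistic regression with arbitrary design, \cite{CPZ} finds the order of magnitude of the likelihood ratio statistic, whereas we need to locate a statistic to within $o(\sqrt d)$.

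The chi-square function can be defined on the whole line, or set to $+\infty$ on the negative half-line; both conventions occur in \cite{B}. The first gives a quadratic statistic with a simple null distribution. The second gives a statistic which responds to every alternative. We show that they almost coincide under the null hypothesis once the leverages are small, and we make the leverages small by a reweighting due to Cohen et al.\ \cite{C}. For robustness the log-likelihood ratios are censored, following Huber \cite{H}.

\subsection{Notation}

Let $V$ be a linear space of measurable functions on a space $\mathcal X$, of dimension at most $d\ge3$, containing the constants. A pair $(P,Q)$ of equivalent probability measures belongs to the model if $f:=\frac12\log dP/dQ$ has a version in $V$. Put
\[
R:=\frac{P+Q}2,\qquad m:=\frac{d(P-Q)}{d(P+Q)}=\tanh f,\qquad
\Delta_r(P,Q):=\int|m|^r\,dR,
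\]
for $1\le r\le2$. We observe independent samples of size $n$ from laws $P'$ and $Q'$ which lie within total variation distance $\eta$ of $P$ and $Q$. The uncontaminated case is $\eta=0$. A randomized test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever $P=Q$. For $0<\eps<1$ the minimax power is
\[
\beta_r(n,d,\eps,\eta):=\inf_V\ \sup_{\text{tests of level }\alpha}\ \inf_{\Delta_r(P,Q)\ge\eps^r}\Pr(\text{rejection}),
\]
where the last infimum also runs over $P'$ and $Q'$. Our tests use only $V$. Our negative results hold even when $P$ and $Q$ are known to lie in a given regular exponential family.

Vectors are multiplied coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants. The parameter $\delta>0$ is smaller than a suitable absolute constant, and $C_\delta$ depends only on $\delta$.

\subsection{Examples}

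Any two members of an exponential family with $d-1$ parameters form a pair of the model. This covers multinomial and log-linear models, normal models with unknown covariance, and Ising models at any temperature. It also covers their versions under an unknown truncation or selection bias.

The quantity $\Delta_r$ is the $\varphi$-divergence for $\varphi(x)=\frac12|x-1|^r(x+1)^{1-r}$. Thus $\Delta_1$ is the total variation distance. The triangular discrimination $\Delta_2$ is within constant factors of the squared Hellinger distance, and of each power divergence with index in $(0,1)$.

\section{Dual form of the divergence and dual statistics}

Let $\sigma$ be a fair sign, and draw $Z$ from $P$ if $\sigma=1$ and from $Q$ otherwise. Then $Z$ has law $R$ and $\E(\sigma|Z)=m(Z)$. Define
\begin{equation}
\psi(z):=\min_{a\ge0}\{(a-1)^2+2az\}=1-(1-z)_+^2.\label{psi}
\end{equation}
Without the constraint $a\ge0$ the minimum would be $2z-z^2$. Pointwise maximization gives two dual forms,
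\[
\Delta_2(P,Q)=\sup_y\E\{2\sigma y(Z)-y(Z)^2\}=\sup_y\E\,\psi(\sigma y(Z)),
\]
both attained at $y=m$.

In this section we study their empirical versions for a fixed design. Let $A$ be a set of at most $N$ indices. Let $W\subset\mathbb R^A$ be a subspace of dimension $D\le d$, whose orthogonal projection $\Pi$ satisfies $\Pi_{ii}\le\lambda$ for all $i$. Write $\Pi_{ij}=\langle x_i,x_j\rangle$ with $x_i\in\mathbb R^D$ and $\sum x_ix_i^T=I$. For a vector of signs $\sigma$, the first form maximized over $W$ is the score statistic $\|\Pi\sigma\|^2$. The second is
\[
S(\sigma):=\sup_{y\in W}\sum_i\psi(\sigma_iy_i).
\]

\begin{lemma}\label{null}
Let $\lambda\le2^{-22}$ and let the $\sigma_i$ be independent fair signs. Then $S\le\|\Pi\sigma\|^2+X$, where $X\ge0$ and $\E X\le8D\exp\{-1/(256\lambda)\}$.
\end{lemma}

\begin{proof}
Call $a\in\mathbb R^A$ balanced if $\sum a_i\sigma_ix_i=0$. By (\ref{psi}), $S\le\|a-1\|^2$ for every balanced $a\ge0$. The projection of the vector $1$ on the balanced vectors is $a^0:=1-\sigma\,\Pi\sigma$, so that
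\begin{equation}
\|a-1\|^2=\|\Pi\sigma\|^2+\|a-a^0\|^2.\label{pyth}
\end{equation}
We construct $a$ with a logarithmic barrier. Fix $\theta\in(0,1/4)$ and $\mu:=2^{-8}$. Define the convex function $\omega$ on $(-\theta,\infty)$ by $\omega(1)=0$ and
\[
\omega'(t)=t-1-b(t),\qquad b(t):=\mu\Bigl(\frac1{t+\theta}-2\Bigr)_+ .
\]
Let $a=a(\sigma)$ minimize $\sum\omega(a_i)$ among balanced vectors. It exists because $0$ is balanced and $\omega$ tends to infinity at both ends. Put $B:=\{j:a_j<3/4\}$. Differentiating along the ray through $a$ gives $\sum a_i\omega'(a_i)=0$, whence
\begin{equation}
\|a-1\|^2=\sum(1-a_i)+\sum a_ib(a_i)\le\sum(1-a_i)+\mu|B|.\label{ray}
\end{equation}

Set $v_j:=1$ for $j\notin B$ and $v_j:=(a_j+\theta)/2<1/2$ for $j\in B$. Then
\begin{equation}
\omega''(a_j+t)\le v_j^{-2}\quad\text{for almost all }|t|\le v_j/4.\label{curv}
\end{equation}
Let $h_j$ be the diagonal entries of the projection on $vW$. They sum to $D$, and $h_j\ge\Pi_{jj}$ for $j\notin B$. Hence
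\begin{equation}
\sum_j(h_j-\Pi_{jj})_+=\sum_j(\Pi_{jj}-h_j)_+\le\lambda|B|.\label{lev}
\end{equation}

Fix $i$ and all signs except $\sigma_i$. Let $a^+\ge a^-$ be the two values of $a_i$, and let $s:=a^++a^-$. Replacing $x_i$ by $-x_i$ if necessary, assume that $a^+$ occurs for $\sigma_i=1$, and evaluate $B,v,h$ at that configuration. We claim that
\begin{equation}
1-s/2\le\Pi_{ii}+2^{13}(h_i-\Pi_{ii})_+.\label{claim}
\end{equation}
We may assume $s<2$. Consider the convex function
\[
H(y):=\inf\Bigl\{\sum_{j\ne i}\omega(a_j'):\ \sum_{j\ne i}a_j'\sigma_jx_j=-yx_i\Bigr\}.
\]
Put $z^\pm:=-\omega'(a^\pm)\ge1-a^\pm$. By optimality, $z^+\in\partial H(a^+)$ and $-z^-\in\partial H(-a^-)$.

Let $\rho_0:=\Pi_{ii}/(1-\Pi_{ii})$ and $\rho:=h_i/(1-h_i)$. These are the least values of $\|c\|^2$ subject to $x_i=\sum_{j\ne i}c_jx_j$ and to $v_ix_i=\sum_{j\ne i}c_jv_jx_j$, respectively. Both are finite since $\Pi_{ii}<1$. The function $\omega(t)-t^2/2$ is convex. The quadratic form $\sum_{j\ne i}a_j'^2-\rho_0y^2$ is nonnegative, hence convex, on the subspace of pairs $(a',y)$ occurring in $H$. Therefore
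\[
G(t):=H(a^+-t)-H(a^+)+z^+t-\rho_0t^2/2
\]
is convex. Take $c$ attaining $\rho$ and move each $a_j$, $j\ne i$, by $t\sigma_jc_jv_j/v_i$. By (\ref{curv}) this bounds $H(a^+-t)$ above by a quadratic which touches it at $t=0$. So $H$ is differentiable at $a^+$, and
\[
0\le G(t)\le(\rho/v_i^2-\rho_0)\,t^2/2\qquad\text{if }|t|\sqrt\rho\le v_i/4.
\]

Since $z^++z^-\ge2-s>0$, monotonicity of $\partial H$ gives $s>0$. This proves (\ref{claim}) when $h_i\ge2^{-12}$. Otherwise $\rho<2^{-11}$. As $s\le4v_i$, the bound on $G$ then applies at $t=2s$. The number $z^++z^--\rho_0s$ is a subgradient of $G$ at $s$, so it is at most $G(2s)/s$. Thus
\begin{equation}
z^++z^-\le(2\rho/v_i^2-\rho_0)\,s.\label{slope}
\end{equation}
If $i\in B$, then $z^-\ge z^+\ge\mu/(2v_i)$, and (\ref{slope}) gives $\rho\ge\mu/8=2^{-11}$, a contradiction. So $v_i=1$, and $2-s\le\rho's$ with $\rho':=2\rho-\rho_0\ge0$. By concavity of $t/(1+t)$,
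\[
1-s/2\le\rho'/(1+\rho')\le2h_i-\Pi_{ii},
\]
which proves (\ref{claim}).

Averaging (\ref{claim}) over the other signs yields $\E(1-a_i)\le\Pi_{ii}+2^{14}\E(h_i-\Pi_{ii})_+$. With (\ref{pyth}), (\ref{ray}), (\ref{lev}) and $\E\|\Pi\sigma\|^2=D$, we obtain
\[
\E\|a-a^0\|^2\le(2^{14}\lambda+\mu)\E|B|\le2^{-7}\E|B|.
\]
Now $|B|\le n_0+64\|a-a^0\|^2$, where $n_0:=\#\{j:|(\Pi\sigma)_j|>1/8\}$. Hence $\E\|a-a^0\|^2\le2^{-6}\E n_0$. By Hoeffding's inequality,
\[
\E n_0\le2\sum_je^{-1/(128\Pi_{jj})}\le512\,D\,e^{-1/(256\lambda)}.
\]
Finally let $\theta\to0$ along a subsequence on which every $a(\sigma)$ converges. The limits are balanced and nonnegative, and $X:=\|a-a^0\|^2$ has the required properties.
\end{proof}

A single wrong sign can change $S$ by a large amount, so we need a second statistic for contaminated data. It rests on the next lemma, which says that the large coordinates of a vector of $W$ have a short description. Related facts for truncated losses appear in \cite{CWW}. Put $\ell:=\log(eN)$.

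\begin{lemma}\label{dict}
If $16\lambda\ell\le1$, there is a set $\mathcal D\subset W$ of at most $2N$ vectors with the following property. For every $\tau>0$, each $g\in W$ can be written $g=p+v$, where $\|v\|_\infty\le\tau$ and $p$ is a linear combination of at most
\[
34\,\lambda\ell\,\tau^{-2}\mathcal E,\qquad\mathcal E:=\sum_i\min(g_i^2,\tau^2),
\]
elements of $\mathcal D$.
\end{lemma}

\begin{proof}
Assume $D\ge1$. Assign the indices independently and uniformly to $\nu:=\lfloor1/(16\lambda\ell)\rfloor$ parts. For a part $K$ let $G_K:=\sum_{i\in K}x_ix_i^T$. By the matrix Chernoff inequality \cite{T}, the least eigenvalue of $G_K$ is below $1/(2\nu)$ with probability at most $De^{-1/(8\nu\lambda)}\le De^{-2\ell}$. Since $\nu D\le D/\lambda\le N$, some partition has $\|G_K^{-1}\|\le2\nu$ for all its parts. Fix it. For $i\in K$ put $q_i:=(\langle x_j,G_K^{-1}x_i\rangle)_{j\in A}$. Let $\mathcal D$ consist of the $q_i$ and the columns of $\Pi$.

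Given $g$, choose a part with $\sum_{i\in K}\min(g_i^2,\tau^2)\le\mathcal E/\nu$. We have $g=\sum_{i\in K}g_iq_i$. The terms with $|g_i|>\tau$ number at most $\mathcal E/(\nu\tau^2)\le32\lambda\ell\mathcal E/\tau^2$, and we put them in $p$. The sum $v$ of the others satisfies $\|v\|^2\le\|G_K^{-1}\|\,\mathcal E/\nu\le2\mathcal E$.

While some $|v_i|$ exceeds $\tau$, move from $v$ to $p$ the projection of $v$ on the $i$th column of $\Pi$. Each step lowers $\|v\|^2$ by $v_i^2/\Pi_{ii}>\tau^2/\lambda$, so there are at most $2\lambda\mathcal E/\tau^2$ steps.
\end{proof}

Suppose that $\lambda\le\delta^4/\ell^2$, and set $\tau:=\ell\sqrt\lambda/\delta\le\delta$. Let $[p]$ denote $p$ with its coordinates censored at $\pm3\tau$. Define
\[
\widetilde S(\sigma):=\sup\bigl\{2\langle\sigma,y\rangle-\|y\|^2-6\ell s\bigr\}.
\]
The supremum runs over $s\ge0$ and $y=[p]+v$, where $p$ is a combination of $s$ elements of $\mathcal D$, $v\in W$ and $\|v\|_\infty\le2\tau$.

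\begin{lemma}\label{null2}
Changing one sign changes $\widetilde S$ by at most $20\tau$. For independent fair signs, $\widetilde S\le\|\Pi\sigma\|^2+X$, where $X\ge0$ and $\E X\le7$.
\end{lemma}

\begin{proof}
The first claim follows from $\|y\|_\infty\le5\tau$. For the second, round the coordinates of $[p]$ down to multiples of $1/N$, obtaining $\bar p$. This changes the criterion by at most $5$. In the span of $s$ given vectors, $\bar p$ is determined by the position of $p$ relative to at most $3N^2$ hyperplanes. So for each $s$ there are at most $(2N)^s(3N^2+1)^s\le(8N^3)^s$ vectors $\bar p$. With $p^\perp:=\bar p-\Pi\bar p$, maximization over all $v\in W$ gives
\[
\widetilde S\le\|\Pi\sigma\|^2+5+X',\qquad X':=\max_{s,\bar p}\{2\langle\sigma,p^\perp\rangle-\|p^\perp\|^2-6\ell s\}\ge0.
\]
Since $\E\exp\{\langle\sigma,p^\perp\rangle-\|p^\perp\|^2/2\}\le1$, we have $\E e^{X'/2}\le\sum_{s\ge0}(8/e^3)^s<2$. Hence $\E X'<2$.
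\end{proof}

We turn to alternatives. When dealing with $S$ we set $\tau:=1$.

\begin{lemma}\label{alt}
Let the $\sigma_i$ be independent with means $m_i=\tanh f_i$. Suppose that $g:=wf\in W$ for some weights $w_i\in[0,1]$, and let $T$ be $S$ or $\widetilde S$. With probability at least $1-\delta$,
\[
T\ge\Gamma+\|\Pi\xi\|^2-Y.
\]
Here the $\xi_i$ are independent and centred, with $1-m_i^2\le\E\xi_i^2\le1$ and $\E\xi_i^4\le4$. The variable $Y$ satisfies $\E|Y|\le1+4\sqrt\Gamma$, and the number $\Gamma$ satisfies
\begin{equation}
\Gamma\ge\frac12\sum_{w_i=1}|m_i|\min(|m_i|,\tau),\qquad
\Gamma\ge(1-\delta)\sum_{w_i=1,\ |m_i|\le\min(\delta,\tau)}m_i^2.\label{gamma}
\end{equation}
\end{lemma}

\begin{proof}
Note that $m_ig_i\ge0$ and $|m_i|\ge\tanh|g_i|$.

Consider $S$ first. We have $\psi(z+t)\ge\psi(z)+2(1-z)_+t-t^2$. Taking $y=g+\Pi\zeta$ with $\zeta_i:=\sigma_i(1-\sigma_ig_i)_+$ therefore gives
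\[
S\ge\sum\psi(\sigma_ig_i)+\|\Pi\zeta\|^2.
\]
Let $\xi:=\zeta-\E\zeta$. Then $\xi_i=c_i(\sigma_i-m_i)$ with $c_i:=\max\{1,(1+|g_i|)/2\}$. Since $c_i^2\le\cosh g_i$, we have $c_i^4(1-m_i^2)\le1$, and the moment bounds follow. Let $\Pi'$ project on the vectors of $W$ orthogonal to $\E\zeta$. Then $\|\Pi\zeta\|^2\ge\|\Pi'\xi\|^2$, and $\|\Pi\xi\|^2-\|\Pi'\xi\|^2$ is nonnegative with mean at most $1$.

Put $\Gamma:=\sum\E\psi(\sigma_ig_i)$. If $|g_i|\le1$, its $i$th term is at least
\[
2g_i\tanh g_i-g_i^2\ge g_i^2\max(1/2,\,1-2g_i^2/3).
\]
If $|g_i|>1$, that term is at least $1-(1+|g_i|)^2/(1+e^{2|g_i|})\ge1/2$. This gives (\ref{gamma}). The variance of $\psi(\sigma_ig_i)$ is at most $4\min(g_i^2,1)$, so the variance of the sum is at most $8\Gamma$. The bound on $Y$ follows.

For $\widetilde S$, write $g=p+v$ as in Lemma \ref{dict}, with $s$ terms in $p$, and let $y:=[p]+v$. Then $y_i$ has the sign of $g_i$, and
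\[
\min(|g_i|,2\tau)\le|y_i|\le\min(|g_i|,4\tau).
\]
It follows that $\mathcal E\le\|y\|^2\le(1+C\delta^2)\langle m,y\rangle$, while $6\ell s\le204\,\delta^2\mathcal E$. Hence
\[
\Gamma:=2\langle m,y\rangle-\|y\|^2-6\ell s\ge(1-\delta)\langle m,y\rangle,
\]
which gives (\ref{gamma}) and $\|y\|^2\le4\Gamma$. Let $\xi:=\sigma-m$, and let $\Pi'$ project on the vectors of $W$ orthogonal to $m-y$. By Hoeffding's inequality, $\|\Pi'\xi\|_\infty\le\tau$ except with probability $2Ne^{-\tau^2/(2\lambda)}\le\delta$. On that event $y+\Pi'\xi$ is admissible, and
\[
\widetilde S\ge\Gamma+2\langle\xi,y\rangle+\|\Pi'\xi\|^2.
\]
We conclude as before.
\end{proof}

For $\xi$ as in Lemma \ref{alt}, and in particular for fair signs,
\begin{equation}
D-\sum\Pi_{ii}m_i^2\le\E\|\Pi\xi\|^2\le D,\qquad\operatorname{Var}\|\Pi\xi\|^2\le4D.\label{mom}
\end{equation}

\begin{lemma}\label{clt}
If $d\to\infty$, $D/d\to\kappa$, $\lambda\to0$ and $\sum\Pi_{ii}m_i^2=o(\sqrt d)$, then $(\|\Pi\xi\|^2-D)/\sqrt{2d}$ converges in law to $N(0,\kappa)$.
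\end{lemma}

\begin{proof}
The diagonal part of $\|\Pi\xi\|^2$ has mean $D-o(\sqrt d)$ and variance at most $4\lambda d$. In the off-diagonal part, divided by $\sqrt{2d}$, replace the $\xi_i$ one at a time by normal variables with the same variances. For a test function with bounded third derivative, Lindeberg's argument bounds the total error by a multiple of $\sum\Pi_{ii}^{3/2}/d^{3/2}\le d^{-1/2}$. The resulting normal quadratic form has trace zero and eigenvalues in $[-1,1]$, whose squares sum to $D-o(d)$. Lyapunov's theorem applies.
\end{proof}

\section{Plug in tests}

Draw fair signs $\sigma'_1,\dots,\sigma'_N$. Let $Z_i$ be the next unused observation of the first sample if $\sigma_i'=1$, and of the second otherwise. For finite sample bounds we take $N=n$. For limits we take $N=\lfloor2n-n^{2/3}\rfloor$ and accept if a sample is exhausted, an event whose probability tends to zero. We may thus treat the $(Z_i,\sigma'_i)$ as i.i.d., with $Z_i$ of law $R':=(P'+Q')/2$.

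Let $m'(Z):=\E(\sigma'|Z)$. The measures $m'R'$ and $mR'$ are both within $2\eta$ of $mR$ in variation norm, so $\int|m'-m|\,dR'\le4\eta$. By coupling we obtain signs $\sigma_i$ which, given the $Z_i$, are independent with means $m_i:=m(Z_i)$, and such that
\[
F:=\#\{i:\sigma_i\ne\sigma_i'\}\quad\text{satisfies}\quad\E F\le k:=2\eta N.
\]

The design $(Z_i)$ is arbitrary, so its leverages need not be small. We use the following result of Cohen et al.\ \cite[Lemma 1]{C}; their iterative construction gives measurable weights.

\begin{lemma}\label{cohen}
Let $U\subset\mathbb R^A$ have dimension at most $d$, and let $\lambda>0$. There are weights $w_i\in[0,1]$, at most $d/\lambda$ of which differ from $1$, such that the projection on $wU$ has all diagonal entries at most $\lambda$.
\end{lemma}

Put $\lambda_j:=2^{-j}\lambda_0$ and $A_0:=\{1,\dots,N\}$. For $j=0,\dots,J$ apply Lemma \ref{cohen}, with bound $\lambda_j$, to the space of vectors $(v(Z_i))_{i\in A_j}$, $v\in V$. Let $W_j$ be the weighted space, $D_j$ its dimension and $\Pi^j$ its projection. Let $A_{j+1}$ be the set of indices in $A_j$ with weight $1$, so that
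\[
|A_j\setminus A_{j+1}|\le d/\lambda_j.
\]
We compute a statistic $T_j$ from $W_j$ and the observed signs on $A_j$, in one of two ways.
\begin{itemize}
\item[(a)] When $\eta=0$, use $S$. Take $\lambda_0:=2^{-22}$ and $\tau_j:=1$. Let $J$ be the least integer with $4^J\ge\sqrt d$.
\item[(b)] For general $\eta$, use $\widetilde S$. Take $\lambda_0:=\delta^4/\ell^2$ and $\tau_j:=\ell\sqrt{\lambda_j}/\delta$. Let $J$ be the largest integer with $d/\lambda_J\le\delta^3N$; we assume $J\ge0$. In this case $r=1$.
\end{itemize}
In both cases define
\begin{gather*}
t_j:=\delta^{-1}\bigl\{d\,4^{-j}+(J-j+1)^2\sqrt d+k\tau_j\bigr\},\qquad
\mathcal R_j:=\{T_j>D_j+t_j\},\\
L_j:=\sum_{i\in A_{j+1}}|m_i|\min(|m_i|,\tau_j).
\end{gather*}
Except with probability $60\delta$ we have $F\le k/(60\delta)$. By Lemma \ref{null2}, replacing $\sigma'$ by $\sigma$ then changes each $T_j$ by at most $t_j/3$.

Suppose that $P=Q$. Lemmas \ref{null} and \ref{null2}, together with (\ref{mom}), bound the probability that $T_j(\sigma)>D_j+2t_j/3$ by $36d/t_j^2+3\E X/t_j$. These bounds sum over $j$ to at most $C\delta$.

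For a general pair, condition on the design. Since $t_{j-1}\le4t_j$, the inequality $L_{j-1}<8t_{j-1}$ implies
\begin{equation}
\sum_{i\in A_j}\Pi^j_{ii}m_i^2\le\lambda_jL_{j-1}/\tau_{j-1}\le32(\lambda_j/\tau_j)\,t_j\le t_j.\label{loss}
\end{equation}
For $j=0$ the left side is at most $d\le t_0$. Let $j$ be the first index with $L_j\ge8t_j$, if there is one. In Lemma \ref{alt} we then have $\Gamma\ge4t_j\ge4\sqrt d/\delta$. By (\ref{mom}), (\ref{loss}) and Markov's inequality, except with probability $C\sqrt\delta$,
\[
T_j(\sigma)-D_j\ge\Gamma-t_j-\Gamma/4\ge2t_j.
\]

Finally suppose that $L_j<8t_j$ for all $j<J$. The set $A_{j+1}\setminus A_{j+2}$ has at most $2d/\lambda_j$ elements. In case (a), $t_j\le5d4^{-j}/\delta$, and H\"older's inequality gives
\begin{equation}
\sum_{i\notin A_{J+1}}|m_i|^r\le\frac d{\lambda_0}+\sum_{j<J}\Bigl(\frac{2d}{\lambda_j}\Bigr)^{1-r/2}(8t_j)^{r/2}\le C_\delta\,d.\label{trima}
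\end{equation}
In case (b), separate the indices with $|m_i|>\tau_j$ from the others. We have $d/\lambda_j\le2^{j-J}\delta^3N$ and $J\le2\ell$. Summing over $j$ for each of the three terms of $t_j$, we get
\begin{align}
\sum_{i\notin A_{J+1}}|m_i|&\le\frac d{\lambda_0}+\sum_{j\le J}\Bigl\{4\sqrt{dt_j/\lambda_j}+8t_j/\tau_j\Bigr\}\nonumber\\
&\le C\delta\,d^{1/4}N^{1/2}+C_\delta\bigl\{d\ell^2+k\ell+(k\ell)^{1/2}(dN)^{1/4}\bigr\}.\label{trimb}
\end{align}
The term $j=J$ is included for later use. We collect these facts.

\begin{proposition}\label{prop}
If $P=Q$, then $\Pr(\mathcal R_0\cup\dots\cup\mathcal R_J)\le C\delta$. For any pair of the model and any $J'\le J$, the probability that $L_j\ge8t_j$ for some $j\le J'$ while none of $\mathcal R_0,\dots,\mathcal R_{J'}$ occurs is at most $C\sqrt\delta$. If $L_j<8t_j$ for all $j<J$, then (\ref{trima}) holds in case (a) and (\ref{trimb}) holds in case (b).
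\end{proposition}

\section{Minimax power in exponential families}

This section establishes the three results announced in the introduction.

\begin{theorem}\label{rate}
Let $\alpha<\beta<1$ and $1\le r\le2$, and put $\eps_*:=d^{1/4}n^{-1/2}+(d/n)^{1/r}$. There are positive constants $c_1,c_2$, depending only on $\alpha$ and $\beta$, such that for all $n$ and $d$
\begin{align*}
\beta_r(n,d,\eps,0)&\ge\beta\quad\text{if }\eps\ge c_1\eps_*,\\
\beta_r(n,d,\eps,0)&<\beta\quad\text{if }\eps\le c_2\min(1,\eps_*).
\end{align*}
\end{theorem}

\begin{theorem}\label{sharp}
Let $d\to\infty$, $\eps\to0$ and $\sqrt2\,n\eps^2/\sqrt d\to u\in(0,\infty)$. Then
\[
\beta_r(n,d,\eps,0)\longrightarrow
\begin{cases}
\Phi(u-z_\alpha)&\text{if }n\eps^r/d\to\infty,\\
\alpha&\text{if }n\eps^r/d\to0.
\end{cases}
\]
For total variation the two cases are $n/d^{3/2}\to\infty$ and $n/d^{3/2}\to0$.
\end{theorem}

\begin{theorem}\label{robust}
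Write $\ell_n:=\log(en)$.

(i) Let $\alpha<\beta<1$. There is $c_1$, depending only on $\alpha$ and $\beta$, such that $\beta_1(n,d,\eps,\eta)\ge\beta$ whenever
\[
\eps\ge c_1\Bigl\{\frac{d^{1/4}}{\sqrt n}+\frac{d\,\ell_n^2}n+\eta\ell_n+(\eta\ell_n)^{1/2}\Bigl(\frac dn\Bigr)^{1/4}\Bigr\}.
\]

(ii) Let $d\to\infty$, $\sqrt2\,n\eps^2/\sqrt d\to u\in(0,\infty)$ and $n/(d^{3/2}\ell_n^4)\to\infty$. Then
\[
\beta_1(n,d,\eps,\eta)\longrightarrow
\begin{cases}
\Phi(u-z_\alpha)&\text{if }n\eta=o(\sqrt n/\ell_n),\\
\alpha&\text{if }n\eta/\sqrt n\to\infty.
\end{cases}
\]
\end{theorem}

We first show that these powers are attained, and then that they cannot be exceeded.

\begin{proof}[The finite sample bounds are attained]
Take $N=n$, and reject when some $\mathcal R_j$, $j\le J$, occurs. Choose $\delta$ so that the error bounds of Proposition \ref{prop} are at most $\min\{\alpha,(1-\beta)/2\}$. It remains to show that the event $\{L_j<8t_j\text{ for all }j\le J\}$ has probability at most $(1-\beta)/2$.

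In case (a), on this event, (\ref{trima}) and H\"older's inequality on $A_{J+1}$ give
\[
\sum_{i\le N}|m_i|^r\le C_\delta(d+N^{1-r/2}d^{r/4}).
\]
In case (b) we may assume $J\ge0$, since otherwise the hypothesis on $\eps$, with $c_1$ large, forces $\eps>1$. The sum of $|m_i|$ over $A_{J+1}$ is at most $\sqrt{8Nt_J}+8t_J/\tau_J$, and $N<2\delta^{-3}d/\lambda_J$. So $\sum_{i\le N}|m_i|$ is at most $C_\delta$ times the right side of (\ref{trimb}).

On the other hand, $\sum|m_i|^r$ has mean at least $N(\eps^r-\eta)$, and its variance is at most its mean. For $c_1$ large, Chebyshev's inequality gives the first part of Theorem \ref{rate} and Theorem \ref{robust}(i).
\end{proof}

\begin{proof}[The power $\Phi(u-z_\alpha)$ is attained]
Use construction (a) in the first case of Theorem \ref{sharp}, and construction (b) in the first case of Theorem \ref{robust}(ii). Fix $\delta$ and take $N\sim2n$, so that $N\eps^2/\sqrt{2d}\to u$. Reject when some $\mathcal R_j$ with $j<J$ occurs, or when
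\begin{equation}
T_J>D_J+z_\alpha\sqrt{2D_J}+\delta\sqrt d.\label{last}
\end{equation}
In both constructions $J\ge1$ eventually, and
\[
\lambda_J/\tau_J\to0,\qquad k\tau_J=o(\sqrt d),\qquad t_J=O(\sqrt d).
\]
Hence the contamination, and the variable $X$ of Lemmas \ref{null} and \ref{null2}, contribute $o_P(\sqrt d)$ to $T_J$. We apply Lemma \ref{clt} conditionally on the design. Its conclusion is uniform in $V$ and in the design, as is seen by passing to subsequences along which $D_J/d$ converges. So the size of the test is eventually at most $\alpha+O(\delta)$.

Under an alternative, $\sum|m_i|^r\ge(1-\delta)N\eps^r$ with probability tending to one. By Proposition \ref{prop}, at a cost $C\sqrt\delta$ in power, it suffices to consider designs with $L_j<8t_j$ for all $j<J$. For these, (\ref{trima}) or (\ref{trimb}) gives
\[
\sum_{i\notin A_{J+1}}|m_i|^r=O(\delta)N\eps^r
\]
for large $n$. Here and below, $O(\cdot)$ may depend on $u$ and $\alpha$.

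We claim that the number $\Gamma$ of Lemma \ref{alt} at step $J$ is at least $(1-O(\delta))N\eps^2$. By (\ref{gamma}) this holds if $L_J\ge2N\eps^2$. Otherwise put $\vartheta:=\min(\delta,\tau_J)$. The indices of $A_{J+1}$ with $|m_i|>\vartheta$ contribute at most $L_J/\vartheta$ to $\sum|m_i|^r$. This is $o(N\eps^r)$: in case (a) because $N\eps^r/d\to\infty$, and in case (b) because $\tau_J\ge\sqrt{d/N}\gg\eps$. The remaining indices of $A_{J+1}$ thus contribute at least $(1-O(\delta))N\eps^r$. H\"older's inequality and the second bound in (\ref{gamma}) prove the claim.

By (\ref{loss}), $\sum\Pi^J_{ii}m_i^2=o(\sqrt d)$. Also $Y=o_P(\Gamma)$. Apply Lemmas \ref{alt} and \ref{clt}, and recall that $\kappa\le1$. The probability of (\ref{last}) is then eventually at least $\Phi(u-z_\alpha)-O(\delta)$. Multiplying the test by a factor $1-O(\delta)$ restores the level $\alpha$. Letting $\delta\to0$ shows that the lower limit of the minimax power is at least $\Phi(u-z_\alpha)$.
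\end{proof}

\begin{proof}[The term $d/n$ is necessary]
We hide a shift behind a random polynomial, as in Shamir's secret sharing \cite{Sh}. Let $\nu:=\lfloor d/3\rfloor$ and $\mathcal X:=\{*\}\cup([0,1]\times\mathbb R)$, with dominating measure $\delta_*+dx\otimes N(0,1)$. Let $V$ consist of the functions which are arbitrary at $*$ and equal to $a(x)+y\,b(x)$ elsewhere, where $a$ and $b$ are polynomials of degrees at most $2\nu-2$ and $\nu-1$. Then $\dim V=3\nu$, and $V$ generates a regular exponential family.

Suppose that $\pi:=2\eps^r<1$. The family contains the law $P_b$ which gives mass $1-\pi$ to $*$, and otherwise draws $x$ uniformly and $y$ from $N(b(x),1)$. For a large absolute constant $c$ we have $\Delta_r(P_b,P_{b+c})\ge\pi/2=\eps^r$. Give the coefficients of $b$ independent $N(0,M^2)$ laws, and compare the pairs $(P_b,P_b)$ and $(P_b,P_{b+c})$.

Condition on which observations differ from $*$, and on their abscissae. These have the same law in both cases and are independent of $b$. If there are at most $\nu$ such observations, some polynomial $b_0$ of degree less than $\nu$ equals $0$ at the abscissae of the first sample and $c$ at those of the second. The alternative with $b$ then has the same conditional law as the null with $b+b_0$. As $M\to\infty$, the variation distance between the laws of $b$ and $b+b_0$ tends to zero. By dominated convergence and Markov's inequality,
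\begin{equation}
\beta_r(n,d,\eps,0)\le\alpha+\frac{2n\pi}{\nu+1}\le\alpha+\frac{12\,n\eps^r}d.\label{mask}
\end{equation}
Since the minimax power is always at least $\alpha$, this proves the second case of Theorem \ref{sharp}.
\end{proof}

\begin{proof}[The multinomial bounds]
These use the classical random perturbations of the uniform law \cite{IS,Pa}. Take $\nu=\lfloor d/2\rfloor$ pairs of cells and independent fair signs $s_j$. Give the cells of the $j$th pair the probabilities $(1\pm\eps s_j)/(2\nu)$ under $P$, and $(1\mp\eps s_j)/(2\nu)$ under $Q$. Then $|m|=\eps$ everywhere. The mixture likelihood ratio against the uniform law has second moment at most
\[
\cosh(2n\eps^2/\nu)^\nu\le\exp(2n^2\eps^4/\nu).
\]
With (\ref{mask}), this completes the proof of Theorem \ref{rate}.

For the limits take $d$ cells, and put
\[
n':=(1+\delta)n,\qquad\eps':=(1+\delta)\eps,\qquad\nu:=2n'/d,\qquad x:=\nu\eps'^2\asymp d^{-1/2}.
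\]
Let $b_1,\dots,b_d$ be i.i.d.\ and symmetric on $(-1,1)$, with variance $\eps'^2$ and average $\bar b$. Let the two counts in cell $j$ be independent Poisson variables with means $\nu(1\pm b_j)/2$. Given their totals, these are samples from $P_b\propto1+b$ and $Q_b\propto1-b$. Both totals exceed $n$ with probability tending to one, so any test for samples of size $n$ can be used in this experiment.

Let $\E_0$ refer to $b=0$. For one cell with counts $(i,i')$, the likelihood ratio at the value $t$ is $\Lambda_t=(1+t)^i(1-t)^{i'}$, and
\begin{equation}
\E_0\prod_l\Lambda_{t_l}=\exp\Bigl\{\frac\nu2\Bigl(\prod_l(1+t_l)+\prod_l(1-t_l)-2\Bigr)\Bigr\}.\label{poi}
\end{equation}

First let $b_j=\pm\eps'$. For the pair $(P_b,Q_b)$ we have $m_j=(b_j-\bar b)/(1-b_j\bar b)$. So $\Delta_r\ge\eps^r$ with probability tending to one. For $\Lambda:=(\Lambda_{\eps'}+\Lambda_{-\eps'})/2$, formula (\ref{poi}) gives
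\[
\E_0\Lambda^2=\cosh x,\qquad\E_0\Lambda^3=1+\tfrac32x^2+O(x^3),\qquad\E_0\Lambda^4=1+3x^2+o(x^2).
\]
Hence $\E_0(\Lambda-1)^4=o(1/d)$, and $d\,\E_0(\Lambda-1)^2\to u'^2$ with $u':=(1+\delta)^3u$. By Lyapunov's theorem and a second order expansion of the logarithm, the log-likelihood ratio of the $d$ cells converges under $\E_0$ to $N(-u'^2/2,u'^2)$. The Neyman--Pearson lemma and contiguity bound the limiting power by $\Phi(u'-z_\alpha)$. Now let $\delta\to0$. Since contamination cannot increase the minimax power, this completes the first cases of Theorems \ref{sharp} and \ref{robust}(ii).

Finally let $\eta\sqrt n\to\infty$. We imitate the preceding alternative by a contaminated null, matching moments. Fix $c\in(0,1)$. Let $b_j=\pm\sqrt{c/\nu}$ with total probability $x/c$, and $b_j=0$ otherwise. This is possible for large $n$, because $\nu\to\infty$ and $x\to0$. We have
\[
\E|b_j|=x/\sqrt{c\nu}=O((cn)^{-1/2})=o(\eta).
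\]
So with probability tending to one, $P_b$ and $Q_b$ are both within $\eta$ of the uniform law.

Let $\Lambda'$ be the one-cell mixture likelihood ratio for this prior; eventually $\Lambda'\ge1/2$. The two priors have the same variance and no odd moments. For even $l\ge4$, both their $l$th moments lie in $[0,\nu^{-l/2}xc^{l/2-1}]$. By (\ref{poi}), $\E_0\Lambda_t\Lambda_{t'}=e^{\nu tt'}$, and expanding the exponential gives
\[
\E_0(\Lambda-\Lambda')^2\le x^2\sum_{l\ge4}c^{\,l-2}/l!\le c^2x^2.
\]
The chi-square divergence between the two mixtures on $d$ cells is therefore at most $\exp(2c^2dx^2)-1=O(c^2)$. The limiting power is at most $\alpha+O(c)$, and $c$ is arbitrary. This completes the proof of Theorem \ref{robust}.
\end{proof}

\begin{remark}
No term in Theorem \ref{robust}(i) can be improved by more than logarithmic factors. The first two are covered by Theorem \ref{rate}. The third is needed because two laws at distance $\eta$ can be contaminated into the same law. The last is needed already on $d$ cells. There, distinguishing distance at most $\eta$ from distance at least $\eps$ to the uniform law takes an order of $(d/\log d)(\eta/\eps^2)^2$ observations \cite{CJKL}.
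\end{remark}

\begin{remark}
The finite sample guarantees extend to independence. Let $(X,Y)$ have density $\exp\{v(x,y)+a(x)+b(y)\}$ with respect to a product measure, where $v\in V$ and $a,b$ are arbitrary. Compare the law of two observations with the law obtained by exchanging their second coordinates. The functions $a$ and $b$ cancel from the likelihood ratio, so these laws form a pair in a model of dimension at most $d$. Their total variation distance is at least that between the law of $(X,Y)$ and the product of its marginals. In particular this tests for the absence of any effect in a canonical generalized linear model with arbitrary random design.

They also extend to a simple hypothesis $\theta_T=\theta$, by simulating the second sample from $P_\theta$. We do not determine whether the term $d/n$ is needed in that problem. Nor do we find the limiting power when $n\asymp d^{3/2}$, or remove the logarithms from Theorem \ref{robust}.
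\end{remark}

\begin{thebibliography}{99}

\bibitem{B} M. Broniatowski (2011). Minimum divergence estimators, maximum likelihood and exponential families. arXiv:1108.0772.

\bibitem{BK2006} M. Broniatowski and A. Keziou (2006). Minimization of $\phi$-divergences on sets of signed measures. \emph{Studia Sci. Math. Hungar.} 43, 403--442.

\bibitem{BK2009} M. Broniatowski and A. Keziou (2009). Parametric estimation and tests through divergences and the duality technique. \emph{J. Multivariate Anal.} 100, 16--36.

\bibitem{CHLLN} C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{Proc. FOCS}.

\bibitem{CJKL} C. Canonne, A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. \emph{Proc. COLT}.

\bibitem{CDVV} S. Chan, I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.

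\bibitem{CPZ} H. Chardon, R. Pathak and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem{CWW} K. Clarkson, R. Wang and D. Woodruff (2019). Dimensionality reduction for Tukey regression. \emph{Proc. ICML}.

\bibitem{C} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}. arXiv:1408.5099.

\bibitem{DDK} C. Daskalakis, N. Dikkala and G. Kamath (2018). Testing Ising models. \emph{Proc. SODA}. arXiv:1612.03147.

\bibitem{DL} L. Devroye and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem{H} P. J. Huber (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.

\bibitem{IS} Yu. Ingster and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

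\bibitem{KSS} T. Kanamori, T. Suzuki and M. Sugiyama (2012). $f$-divergence estimation and two-sample homogeneity test under semiparametric density-ratio models. \emph{IEEE Trans. Inform. Theory} 58, 708--720.

\bibitem{KL} A. Keziou and S. Leoni-Aubin (2005). Test of homogeneity in semiparametric two-sample density ratio models. \emph{C. R. Math. Acad. Sci. Paris} 340, 905--910.

\bibitem{Ki} A. Kipnis (2026). Why constants matter in distribution testing: from uniformity to calibration. arXiv:2607.08378.

\bibitem{LV2006} F. Liese and I. Vajda (2006). On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory} 52, 4394--4412.

\bibitem{Pa} L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54, 4750--4755.

\bibitem{P} S. Portnoy (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

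\bibitem{Sh} A. Shamir (1979). How to share a secret. \emph{Comm. ACM} 22, 612--613.

\bibitem{T} J. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\end{thebibliography}

\end{document}
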